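# Minimax Square Error for Collecting Bounded Numerical Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reporting a bounded number is a basic task in local differential privacy (LDP). Zheng, Mishra and Hu proposed a three-piece mechanism for this task. Assuming a numerically supported hypothesis, they stated that it has the least worst-case absolute and square error among piecewise-based mechanisms.

This paper studies the square error over all ε-LDP mechanisms, with no hypothesis. For every ε, we prove that the optimum is attained by a three-piece distribution followed by a monotone map, which solves a convex program. We solve the problem in closed form for $\varepsilon\le\ln 15$. For large ε, the optimal error on $[-1,1]$ is $Ke^{-2\varepsilon/3}+\Theta(e^{-\varepsilon})$ with an explicit $K\approx1.2221$, and an unbiased mechanism attains this constant.

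We extend the sharp constant to every $L_p$ error on every convex body. We also prove the earlier hypothesis and correct the square-error parameters derived from it.

**Keywords:** local differential privacy, bounded domain, minimax error, mean estimation

## 1 Introduction

Many measurements made by personal devices lie in a known range. Under LDP, a device randomizes such a measurement before an untrusted collector sees it. The design goal is to keep the report close to the measurement for every possible input.

*Piecewise-based mechanisms* [2, 3, 4] draw the report from a density that is high near the input and low elsewhere. Zheng, Mishra and Hu [1] allowed any number of pieces. Their main theorem says that, if three pieces suffice, a specific mechanism called OGPM is optimal in this family for absolute and square error.

Later work drops the restriction to piecewise densities but requires unbiased reports. Baek, Kim and Chung [5] compute numerical bounds on the best variance. Park, Yoon and Lee [6] find it exactly for $\varepsilon\le0.712$, and ask about larger ε, higher dimensions and other losses. The objective of [1] permits bias, so these results leave its basic question open: *what is the least worst-case square error of any ε-LDP mechanism?*

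Call this value $V(\varepsilon)$ for the domain $[-1,1]$. Our contributions are the following.

- *(Optimal form)* For every ε and every $L_p$ error with $p>1$, a warped three-piece mechanism is optimal among all mechanisms (Theorem 3.2).
- *(Closed form)* We determine $V(\varepsilon)$ and an optimal mechanism for $\varepsilon\le\ln15\approx2.708$ (Theorem 3.4). Finitely many outputs suffice exactly when $e^\varepsilon\le3+2\sqrt2$ (Proposition 3.6).
- *(Sharp constant)* We prove $V(\varepsilon)=Ke^{-2\varepsilon/3}+\Theta(e^{-\varepsilon})$, with or without unbiasedness (Theorem 3.8). The error of OGPM has order $e^{-\varepsilon/2}$.
- *(Other domains)* We find the sharp constant for every $L_p$ error on every convex body (Theorem 6.1), and the exact optimum on the circle (Theorem 4.1).

For a fixed $\varepsilon>\ln15$, we characterize the optimum on the interval but do not obtain a closed form.

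**Structure.** Section 3 treats the interval. Section 4 returns to piecewise densities and the circle. Sections 5 and 6 cover mean estimation and higher dimensions. The longer proofs are in Appendix A.

## 2 Preliminaries

This section fixes the objective and recalls the result that we improve.

### 2.1 Problem Formulation

A user holds $x\in\mathcal D=[-1,1]$ and reports a real number $\mathcal M(x)$ with law $Q_x$. For $p\ge1$, put

$$Err(x)=\mathrm E|\mathcal M(x)-x|^p,\qquad V_p(\varepsilon)=\inf_{\mathcal M}\sup_{x\in\mathcal D}Err(x),\qquad V=V_2 .$$

The infimum is over all ε-LDP mechanisms. Projecting the report onto $\mathcal D$ preserves privacy and does not increase the error, so requiring outputs in $\mathcal D$ does not change $V_p$. Errors on $[0,1]$ are smaller by the factor $2^p$. Throughout, $\varepsilon>0$ and

$$\lambda=e^\varepsilon-1,\qquad \tau=\frac{\lambda}{\lambda+2}.$$

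### 2.2 Local Differential Privacy

**Definition 2.1.** A Markov kernel $(Q_x)$ is ε-LDP if $Q_x(S)\le e^\varepsilon Q_{x'}(S)$ for all inputs $x,x'$ and measurable sets $S$.

We use the following standard reformulation. Write $F_-=\max(-F,0)$.

**Lemma 2.2.** A mechanism is ε-LDP if and only if it has a *base measure* $\mu$ with $\mu\le Q_x\le e^\varepsilon\mu$ for all $x$. In that case, every bounded measurable $F$ satisfies

$$\int F\,dQ_x\ge\int(F-\lambda F_-)\,d\mu. \tag{1}$$

*Proof.* Given an ε-LDP mechanism, let $\mu(S)=\inf\sum_iQ_{x_i}(S_i)$, over finite partitions $(S_i)$ of $S$ and inputs $x_i$. This set function is additive and bounded by each $Q_x$, so it is a measure. Privacy on each $S_i$ gives $Q_x\le e^\varepsilon\mu$. The converse and (1) are immediate. ∎

### 2.3 Piecewise-based Mechanisms

A generalized piecewise-based mechanism (GPM) [1] has piecewise constant densities. Their levels do not depend on $x$ and have ratios at most $e^\varepsilon$. We take the output domain to be the input domain.

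Let $\mathrm{TPM}(s)$ be the GPM whose density is $e^\varepsilon$ times higher on the fraction $s$ of the domain nearest to $x$ than elsewhere. OGPM is $\mathrm{TPM}(s_1)$ with $s_1=1/(e^{\varepsilon/2}+1)$. Hypothesis 3.1 of [1] says that three pieces suffice, and Theorem 3.7 of [1] concludes that OGPM is an optimal GPM.

**Limitations.** That theorem is conditional, and it compares only mechanisms with a uniform base measure. Its square-error part also needs a different value of $s$, as Section 4 shows.

## 3 Warped Piecewise Mechanism

This section keeps the three-piece distribution but passes the sample through a map.

**Definition 3.1.** Let $N\ge1$, $I=[-N/2,N/2]$ and $T=(N-1)/2$. For $|t|\le T$, *window* $t$ is $[t-\frac12,t+\frac12]$, and $U_t$ has density

$$\frac{1+\lambda\mathbf 1\{|u-t|\le1/2\}}{N+\lambda},\qquad u\in I .$$

A *warp* is a bounded measurable map $q:I\to\mathbb R$. A *warped piecewise mechanism* (WPM) selects a window $t(x)$ and reports $q(U_{t(x)})$.

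Every WPM is ε-LDP.

### 3.1 Framework for the Optimal Mechanism

Let $p>1$ and $R_t(x)=\mathrm E|q(U_t)-x|^p$. Let $m(t)$ minimize $R_t$ over $\mathbb R$, and let $v(t)$ be the minimum value. For $p=2$, these are the mean and variance of $q(U_t)$. Define

$$\Phi(N,q)=\max\Big\{R_{-T}(-1),\ R_T(1),\ \max_{|t|\le T}v(t)\Big\}.$$

The *matching rule* selects $t=-T$ if $x\le m(-T)$, and otherwise $t=T$ if $x\ge m(T)$. In the remaining case it selects the least $t$ with $m(t)=x$.

**Theorem 3.2.** For all $\varepsilon>0$ and $p>1$,

$$V_p(\varepsilon)=\min_{N\ge1}\min_q\Phi(N,q).$$

The function $\Phi$ is convex in $q$. Some minimizing warp is odd, nondecreasing and $\mathcal D$-valued. With the matching rule, it gives an optimal mechanism.

*Proof.* (Sketch) Take $q$ to be the quantile function of a base measure. Every window is the best one for some input, so every $v(t)$ is a lower bound on the worst-case error. Appendix A.1 has the full proof. ∎

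**Conditions for optimality.** The comparison class includes discrete, continuous and mixed outputs, with any bias and any post-processing.

### 3.2 Closed Form for Classical Domain

For the rest of Section 3, $p=2$. Define

$$\gamma=\gamma(a)=\tau\cosh a-\sinh a,\qquad \bar a=\operatorname{artanh}\frac1{\lambda+2},$$

$$\Lambda(a)=1-\frac{\tanh a}{\tau}-\gamma^2\Big(1-\frac{a-\tanh a}{\tau}\Big).$$

**Lemma 3.3.** If $0\le a\le\bar a$ and $\tanh a<\tau$, then $V(\varepsilon)\ge\Lambda(a)$.

*Proof.* (Sketch) We average (1) over a prior with endpoint atoms and a central density. The prior and test function are adapted from Park, Yoon and Lee [6], whose density fills the whole interval. See Appendix A.2. ∎

For $\lambda>1$, put

$$\alpha=(\lambda+2)\bar a,\qquad \beta=\lambda+4+\frac8{\lambda-1},\qquad w=\frac{\beta(2\lambda-2\alpha-\beta)}{\lambda+1}.$$

Since $\alpha$ decreases in $\lambda$, the factor $2\lambda-2\alpha-\beta$ increases. It vanishes at a single value $\varepsilon_2\approx2.114$. Let $\varepsilon_1=\ln(3+2\sqrt2)\approx1.763$.

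**Theorem 3.4.** For $0<\varepsilon\le\ln15$, choose $a$ and $\delta$ as follows.

1. If $\varepsilon\le\varepsilon_1$, let $a=\delta=0$.
2. If $\varepsilon_1<\varepsilon\le\varepsilon_2$, let $\delta=0$ and let $a\in(0,\bar a]$ be a root of
$$G(a)=\gamma(a)\big(\sinh a+2(\tau-a)\cosh a\big)-1.$$
3. If $\varepsilon_2<\varepsilon\le\ln15$, let $a=\bar a$ and $\delta=\dfrac{(\lambda+2)w}{\lambda(\lambda+3)-w}$.

Then $V(\varepsilon)=\Lambda(a)$. The optimum is attained by the WPM with $N=2+\delta$, the matching rule, and

$$q(u)=\begin{cases}0,&|u|\le\delta/2,\\ \operatorname{sgn}(u)\,\gamma\, e^{\phi(|u|-1/2)},&|u|>\delta/2.\end{cases}$$

Here $\kappa=\lambda/(N+\lambda)$, and $\phi(t)$ is $2\kappa t$ clipped to $[-a,a]$.

*Proof.* (Sketch) The variance is constant on the central windows and no larger on the others. In cases 2 and 3, the parameters make the endpoint error equal to this constant, and Lemma 3.3 is tight. See Appendix A.3. ∎

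**Example 3.5.** In case 1, the mechanism is randomized response on $\pm\tau$, and $V=1-\tau^2$. At $\varepsilon=2$, we have $a\approx0.075$ and $V\approx0.428$. The outputs then fill two intervals, approximately $\pm[0.639,0.742]$.

**Proposition 3.6.** No GPM attains $V(\varepsilon)$ for any $\varepsilon>0$. Some mechanism with finitely many outputs attains $V(\varepsilon)$ if and only if $\varepsilon\le\varepsilon_1$.

*Proof.* (Sketch) Each output must equal the posterior mean under a least favorable prior. See Appendix A.4. ∎

### 3.3 Sharp Constant for Large ε

A sine warp gives every window the same variance. Fix $\theta\in(0,\pi/2]$, and let $h\in(0,\pi/2)$ solve

$$\lambda(\tan h-h)=\theta+h.$$

The solution exists and is unique by convexity. Put $\Theta=\theta+h$.

On input $x$, the *sine mechanism* sets $\varphi=\arcsin(x\sin\theta)$. It draws $U\in[-\Theta,\Theta]$ with density proportional to $1+\lambda\mathbf 1\{|u-\varphi|\le h\}$, and reports

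$$Y=\frac{\sin U}{\sin\theta\cos h}.$$

This is a WPM after rescaling $U$.

**Lemma 3.7.** For every $x\in\mathcal D$, we have $\mathrm EY=x$ and

$$\operatorname{Var}Y=\frac1{\sin^2\theta\cos^2h}\Big(\frac{\sin^2h}2-\frac{\sin2\Theta}{4\lambda\tan h}\Big). \tag{2}$$

*Proof.* The normalizing constant is $2\Theta+2\lambda h=2\lambda\tan h$. Integration gives

$$\mathrm E\sin U=\cos h\sin\varphi,\qquad \mathrm E\cos2U=\frac{\sin2\Theta}{2\lambda\tan h}+\cos^2h\cos2\varphi .$$

Now use $2\sin^2z=1-\cos2z$ for $z=U$ and $z=\varphi$. ∎

Define

$$\Psi(\theta)=\frac{3\theta-\sin\theta\cos\theta}{2(3\theta)^{1/3}\sin^2\theta},\qquad K=\min_{0<\theta\le\pi/2}\Psi(\theta)\approx1.2221 .$$

The minimizer is $\theta_*\approx1.1462$. Let $V^{\rm unb}(\varepsilon)$ be the infimum of the worst-case variance over unbiased ε-LDP mechanisms.

**Theorem 3.8.** For all sufficiently large ε,

$$Ke^{-2\varepsilon/3}+0.36\,e^{-\varepsilon}\le V(\varepsilon)\le V^{\rm unb}(\varepsilon)\le Ke^{-2\varepsilon/3}+1.67\,e^{-\varepsilon}.$$

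The sine mechanism with $\theta=\theta_*$ satisfies the upper bound.

*Proof.* (Sketch) The constraints $v(t)\le V$ limit how fast a local average of $q$ can grow. We integrate this differential inequality across the domain. See Appendix A.5. ∎

## 4 Optimal GPM and Circular Domain

This section proves Hypothesis 3.1 of [1] and gives the correct parameters within that family. Let $s_p\in(0,1)$ be the unique root of

$$p\lambda s^{p+1}+(p+1)s^p-1=0. \tag{3}$$

**Theorem 4.1.** Let $p\ge1$. On $[-1,1]$, $\mathrm{TPM}(s_p)$ is an optimal GPM, with worst-case error $(2s_p)^p$. On the circle of length $2\pi$ with arc distance, $\mathrm{TPM}(s_p)$ is optimal among all ε-LDP mechanisms, with error $(\pi s_p)^p$.

*Proof.* The lowest level of a GPM gives a uniform base measure, of mass $1/(1+\lambda s)$ for some $s\in[0,1]$. The remaining mass costs least when placed nearest to $x$ at the highest permitted density. Thus $\mathrm{TPM}(s)$ is at least as good at every input, and three pieces suffice.

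Let $D_x$ be the quantile function of the distance from $x$ to a uniform point. The error of $\mathrm{TPM}(s)$ is

$$\frac1{1+\lambda s}\int_0^1(1+\lambda\mathbf 1\{z\le s\})D_x(z)^p\,dz .$$

On the interval, $D_x(z)\le2z$, with equality at the endpoints. On the circle, $D_x(z)=\pi z$. The worst-case errors are therefore $2^pg(s)$ and $\pi^pg(s)$, where

$$g(s)=\frac{1+\lambda s^{p+1}}{(p+1)(1+\lambda s)}.$$

The derivative $g'$ has the sign of the left side of (3), and $g(s_p)=s_p^p$.

For an arbitrary mechanism on the circle, apply (1) to $F=(\operatorname{dist}(x,y)/\pi)^p-s_p^p$. For each $y$, the average of $F-\lambda F_-$ over uniform $x$ is $(1+\lambda s_p)(g(s_p)-s_p^p)=0$. This gives the lower bound. ∎

For $p=1$, (3) recovers OGPM. For $p=2$, its left side at $s_1$ equals $-(1-s_1)^2<0$. Hence the square-error part of [1, Theorem 3.7], and of its circular counterpart, fails for every $\varepsilon>0$. The correct fraction is $s_2$.

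## 5 Mean Estimation

Suppose that $n$ users independently apply one ε-LDP mechanism, and the collector must estimate their empirical mean without bias. By [6, Lemma 2.2 and (8)], the minimax mean square error over all mechanisms and estimators is $V^{\rm unb}(\varepsilon)/n$. By Theorem 3.8, it equals

$$\frac{Ke^{-2\varepsilon/3}+\Theta(e^{-\varepsilon})}{n}\qquad(\varepsilon\to\infty).$$

Averaging sine reports attains the leading constant.

## 6 Discussion and Extension

Let $\mathcal D\subset\mathbb R^d$ be compact and convex with nonempty interior, and define $V_p(\varepsilon;\mathcal D)$ using Euclidean distance. Let $\omega_d$ be the volume of the unit ball, and put $c=\frac d{d+p}\omega_d^{-p/d}$. For a measure or density $\rho$, write $P_\rho(x)=\int|x-y|^p\rho(dy)$. Define

$$K_p(\mathcal D)=\inf_\rho\ \operatorname*{ess\,sup}_{x\in\mathcal D}\big[P_\rho(x)+c\,\rho(x)^{-p/d}\big], \tag{4}$$

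where $\rho$ ranges over positive integrable functions on $\mathcal D$.

**Theorem 6.1.** For fixed $\mathcal D$ and $p\ge1$,

$$\lim_{\varepsilon\to\infty}e^{p\varepsilon/(p+d)}\,V_p(\varepsilon;\mathcal D)=K_p(\mathcal D).$$

If $p>1$, the same limit holds for unbiased mechanisms. If $\mathcal D=-\mathcal D$ and $p=2$, then

$$K_2(\mathcal D)=\inf_{A>\max_{\mathcal D}|x|}\big(c^{d/2}I_0\big)^{\frac2{d+2}}\Big(A^2+\frac{I_2}{I_0}\Big),\qquad I_j=\int_{\mathcal D}\frac{|x|^j\,dx}{(A^2-|x|^2)^{d/2}} .$$

*Proof.* (Sketch) The two terms in (4) are the cost of the base measure and the cost of the high-density ball around $x$. See Appendix A.6. ∎

**Example 6.2.** On the unit disk, the substitution $\ell=\ln\frac{A^2}{A^2-1}$ gives

$$K_2=\min_{\ell>0}\sqrt{\frac\ell2}\Big(\frac2{1-e^{-\ell}}-\frac1\ell\Big)\approx1.505 .$$

The optimal square error for reporting a location in the disk is asymptotic to $K_2e^{-\varepsilon/2}$.

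## 7 Evaluations

Table 1 evaluates the formulas of Sections 3 and 4. For large ε, even the corrected GPM has more than twice the optimal error.

**Table 1.** Worst-case square error on $[-1,1]$.

| ε | OGPM [1] | Best GPM | Optimum $V(\varepsilon)$ |
|---|---|---|---|
| 1 | 0.883 | 0.869 | 0.786 |
| 2 | 0.551 | 0.524 | 0.428 |
| $\ln15$ | 0.386 | 0.353 | 0.266 |
| $\to\infty$ | $\frac43e^{-\varepsilon/2}$ | $2.520\,e^{-2\varepsilon/3}$ | $1.222\,e^{-2\varepsilon/3}$ |

## 8 Related Work

**Numerical data under LDP.** Three-piece mechanisms go back to Wang et al. [2] and Li et al. [3]. The tuned versions of Zhao et al. [4] already achieve variance of order $e^{-2\varepsilon/3}$. The new content of Theorem 3.8 is the optimal constant and the order of the next term.

The closest work to Theorem 3.4 is [6]. The unclipped part of our warp has the shape of their dithered sign mechanism, and Lemma 3.3 adapts their dual certificate. The clipping and the extra output $0$ are what the problem with bias requires.

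**Optimality of LDP mechanisms.** Kairouz, Oh and Viswanath [7] established the role of two-level likelihoods on finite alphabets. Amorino and Gloter [8] use related interval constructions for Fisher information. Ghazi et al. [9] prove that randomized response on bins is optimal for a known prior on finitely many inputs. Proposition 3.6 shows that the minimax problem on an interval behaves differently.

Our circle argument follows the symmetry approach used for spheres [10] and finite alphabets [11]. Warps and limiting point densities are borrowed from high-resolution quantization [12, 13].

## 9 Conclusions

Under square error, a warped three-piece mechanism is optimal among all LDP mechanisms on an interval. We found the optimal warp for $\varepsilon\le\ln15$ and showed that a sine warp is asymptotically optimal. A closed form for all ε, and the exact second-order term in Theorem 3.8, remain open.

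## References

[1] Y. Zheng, S. Mishra, Y. Hu. Optimal piecewise-based mechanism for collecting bounded numerical data under local differential privacy. *PoPETs* 2025(4), 146–165. arXiv:2505.15483.

[2] N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. *ICDE*, 2019.

[3] Z. Li et al. Estimating numerical distributions under local differential privacy. *SIGMOD*, 2020.

[4] Y. Zhao et al. Local differential privacy-based federated learning for Internet of Things. *IEEE Internet of Things Journal*, 2021.

[5] I. Baek, M. Kim, Y. D. Chung. Certifiably optimal mechanisms for numerical data under local differential privacy. arXiv:2510.11116.

[6] H.-Y. Park, S.-M. Yoon, S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

[7] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR* 17, 2016.

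[8] C. Amorino, A. Gloter. On the role of symmetry for staircase mechanisms in local differential privacy efficiency across different privacy regimes. arXiv:2603.27572.

[9] B. Ghazi et al. Regression with label differential privacy. *ICLR*, 2023.

[10] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[11] S.-H. Nam, H.-Y. Park, S.-H. Lee. Optimal privacy-utility trade-offs in LDP: functional and geometric perspectives. arXiv:2605.02319.

[12] W. R. Bennett. Spectra of quantized signals. *Bell System Technical Journal* 27, 1948.

[13] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28, 1982.

## A Proofs

### A.1 Proof of Theorem 3.2

**Upper bound.** The function $R_t(x)$ is jointly continuous and strictly convex in $x$. Hence $m$ is continuous and the matching rule is well defined. If $m(t(x))=x$, the error is $v(t(x))$. If $m(T)\le x\le1$, convexity gives $R_T(x)\le R_T(1)$, and the left end is symmetric. The worst-case error is therefore at most $\Phi(N,q)$.

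Taking $N=2$ and $q$ a small positive multiple of $\operatorname{sgn}u$ shows that $V_p<1$.

**Lower bound.** Take a mechanism with outputs in $\mathcal D$ and base measure $\mu$ of mass $b\in[e^{-\varepsilon},1]$. Since $|y-1|^p+|y+1|^p\ge2$,

$$b\le\sup_xErr(x). \tag{5}$$

We may thus assume $b<1$, and write $b=N/(N+\lambda)$ with $N\ge1$. Let $q:I\to\mathcal D$ be nondecreasing and push $du/(N+\lambda)$ forward to $\mu$. By Lemma 2.2,

$$Err(x)=\frac1{N+\lambda}\int_I(1+\lambda g_x(u))\,|q(u)-x|^p\,du,\qquad 0\le g_x\le1,\quad\int_Ig_x=1 .$$

Call a window *nearest* for $x$ if no value of $|q-x|$ in its interior exceeds a value outside the window. Its indicator minimizes the integral over all such $g_x$. So $Err(x)\ge R_t(x)$ whenever window $t$ is nearest.

By monotonicity, windows $\pm T$ are nearest for $\pm1$. Window $t$ is nearest for

$$c(t)=\tfrac12\big(q(t-\tfrac12)+q(t+\tfrac12)\big)\in\mathcal D .$$

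Thus $Err(c(t))\ge v(t)$, and $\sup_xErr(x)\ge\Phi(N,q)$.

For later use, every $x$ has a nearest window, namely $\sup\{t:c(t)\le x\}$, or $-T$ if this set is empty. Consequently,

$$Err(x)\ge\underline R(x):=\min_tR_t(x), \tag{6}$$

and $\underline R$ is continuous and is itself the error function of a WPM.

**Attainment.** Along a minimizing sequence of mechanisms, (5) bounds $N$. By Helly's theorem, $N$ and the monotone warps converge along a subsequence. Dominated convergence shows that the limit minimizes $\Phi$.

Since $R_t(x)$ is jointly convex in $(q,x)$, the function $\Phi$ is convex in $q$. It is also invariant under $q(u)\mapsto-q(-u)$. Hence $(q(u)-q(-u))/2$ is an odd nondecreasing minimizer. ∎

### A.2 Proof of Lemma 3.3

Let $\sigma=\tanh a/\tau$. The assumptions give $\sigma<1$, $\lambda\sigma\le1$, $0<\gamma<1$ and $\sinh a<1$.

Define a random input $X$ as follows. Its *central part* gives mass $\operatorname{sech}^2\varphi\,d\varphi/(2\tau)$ to $\gamma\sinh\varphi$, for $|\varphi|\le a$. This part has total mass $\sigma$. Each of $\pm1$ has mass $(1-\sigma)/2$.

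Let $k=-1$ on the central part and $k(\pm1)=(1+\sigma)/(1-\sigma)$. Put

$$F(x,y)=y^2-2xy+\gamma^2k(x).$$

Then $\mathrm Ek(X)=1$, and

$$\mathrm E\big[X^2-\gamma^2k(X)\big]=1-\sigma+\gamma^2\frac{a-\tanh a}\tau-\gamma^2=\Lambda(a). \tag{7}$$

For an event $S$, define

$$H(S,y)=\mathrm E\big[(1+\lambda\mathbf 1_S)F(X,y)\big]=y^2+\gamma^2+\lambda\,\mathrm E[F(X,y);S].$$

We have $(y-x)^2=x^2-\gamma^2k(x)+F(x,y)$. By (1) and (7), it suffices to prove $H(S,y)\ge0$ for $S=\{F(X,y)<0\}$. By symmetry, assume $y\ge0$. Then $F(-1,y)>0$.

**Case (i): $F(1,y)<0$.** On the central part, $F$ is nonincreasing in $x$. So $S$ equals $S_\varphi=\{X\ge\gamma\sinh\varphi\}$ almost surely, for some $|\varphi|\le a$. Using $\gamma\operatorname{sech}a=\tau(1-\sigma)$, we compute

$$\Pr[S_\varphi]=\frac{\tau-\tanh\varphi}{2\tau},\qquad \mathrm E[X;S_\varphi]=\frac{\gamma}{2\tau\cosh\varphi},\qquad \mathrm E[k(X);S_\varphi]=1-\Pr[S_\varphi].$$

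Therefore, for all $y$ and all $|\varphi|\le a$,

$$H(S_\varphi,y)=\frac{(\lambda+2)e^{-\varphi}}{2\cosh\varphi}\,(y-\gamma e^\varphi)^2\ge0. \tag{8}$$

**Case (ii): $F(1,y)\ge0$.** For central $x\ge0$, the sum $F_-(x,y)+F_-(-x,y)$ is one of

$$0,\qquad \gamma^2+2xy-y^2,\qquad 2(\gamma^2-y^2).$$

Each is at most $2\gamma^2$, because $x\le\gamma$. Thus $\lambda\mathrm EF_-\le\lambda\sigma\gamma^2\le\gamma^2$, and $H(S,y)\ge0$. ∎

### A.3 Proof of Theorem 3.4

By Lemma 3.3 and Appendix A.1, it suffices to show $\Phi(N,q)=\Lambda(a)$. In case 1, $\tau^2\le1/2$, so

$$v(t)\le\tau^2\le1-\tau^2=R_T(1)=\Lambda(0).$$

We turn to cases 2 and 3. Write $x_0=\gamma\sinh a$ and $y_0=\gamma e^a$.

**Parameters.** At $a=\bar a$, substitution gives

$$x_0=\frac1{\beta+1},\qquad \gamma\cosh a=(\lambda+2)x_0,\qquad y_0=(\lambda+3)x_0, \tag{9}$$

and $G(\bar a)=(2\lambda-2\alpha-\beta)x_0$.

In case 2, $G(0)=2\tau^2-1>0\ge G(\bar a)$, so a root exists. Also $a\le\bar a<\tau=\kappa$.

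In case 3, $w>0$ and $1\le\alpha\le1.05$. Since $\lambda\le14$, we have $\beta-\lambda+1\ge5.6$, and

$$w\le\frac{(\lambda-1)^2-(\beta-\lambda+1)^2}{\lambda+1}\le\lambda-3-\frac{27}{\lambda+1}\le\lambda-4.8 .$$

It follows that $0<\delta<1$ and

$$\lambda-w-\alpha\ge3.75\ge\frac{\lambda+1}4. \tag{10}$$

The definition of $\delta$ gives

$$(\lambda+3)\kappa\delta=w,\qquad(\lambda+2)\kappa(1-\delta)=\lambda-w. \tag{11}$$

In both cases, therefore, $t_0:=a/(2\kappa)$ is at most $t_1:=(1-\delta)/2$.

**Window errors.** With $c(t)$ as in Appendix A.1, almost everywhere

$$m'=\kappa\big(q(t+\tfrac12)-q(t-\tfrac12)\big),\qquad \partial_tR_t(x)=2(c-x)m',\qquad v'=2(c-m)m' .$$

By symmetry, $m(0)=0$, and it suffices to consider $t\ge0$.

- On $(0,t_0)$, we have $m=c=\gamma\sinh2\kappa t$. Hence $v=v(0)$ and $m(t_0)=x_0$.
- On $(t_0,t_1)$, we have $c=x_0$ and $v=v(0)-(m-x_0)^2$. The mean rises to $m_1=x_0+(\kappa(1-\delta)-a)\gamma\cosh a$.
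- On $(t_1,T)$, we have $c=y_0/2$ and $v\le v(0)-(m_1-x_0)^2+(m_1-y_0/2)^2$. The mean rises by $\kappa\delta y_0$.

The last interval is empty in case 2. In case 3, (9)–(11) give

$$m_1-x_0=(\lambda-w-\alpha)x_0\ge\tfrac12(y_0/2-x_0)\ge0,$$

so $|m_1-y_0/2|\le m_1-x_0$. Thus $v\le v(0)$ everywhere.

Integrating $\partial_tR_t(1)$ from $t_0$ to $T$ gives

$$R_T(1)-v(0)=(1-x_0)^2-2(1-x_0)(m_1-x_0)-(2-y_0)\kappa\delta y_0 .$$

In case 2, the right side is $-(1-x_0)G(a)=0$. In case 3, it is

$$x_0^2\big[\beta^2-2\beta(\lambda-\alpha)+(\lambda+1)w\big]=0 .$$

Hence $\Phi(N,q)=v(0)$.

**The common value.** Take $X$ from Appendix A.2. Assign window $\varphi/(2\kappa)$ to $\gamma\sinh\varphi$, and windows $\pm T$ to $\pm1$. Each of these inputs has error $v(0)$. Let $S(u)$ be the event that the window of $X$ contains $u$. By (7),

$$v(0)-\Lambda(a)=\frac1{N+\lambda}\int_IH(S(u),q(u))\,du .$$

For $u>\delta/2$, we have $S(u)=S_{\phi(u-1/2)}$ almost surely, so the integrand vanishes by (8). The range $u<-\delta/2$ is symmetric.

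For $|u|<\delta/2$, the event $S(u)$ is the central part, and the integrand is $\gamma^2(1-\lambda\sigma)$. This range is nonempty only in case 3, where $\lambda\sigma=1$. Thus $v(0)=\Lambda(a)$. ∎

### A.4 Proof of Proposition 3.6

**A least favorable prior.** Let $\mathcal C$ be the set of continuous functions on $\mathcal D$ that dominate the error function of some mechanism. It is convex and disjoint from the open convex set $\{f:\max f<V\}$. The Hahn–Banach and Riesz theorems give a probability measure $\Pi$ with $\int f\,d\Pi\ge V$ on $\mathcal C$.

Every error function dominates a member of $\mathcal C$. After projecting the outputs, this follows from (6) if $b<1$. If $b=1$, the error function is already continuous.

So every mechanism has average error at least $V$ when $X\sim\Pi$. If its report $Y$ has average error exactly $V$, then

$$Y=\mathrm E[X\mid Y]\quad\text{almost surely}, \tag{12}$$

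since otherwise post-processing would lower that error.

**GPMs.** Since $V>0$, the prior is not a point mass. Lemma 2.2 and (12) give $1-Y\ge e^{-\varepsilon}\mathrm E[1-X]>0$ almost surely. A GPM has positive density near $1$, so it is not optimal.

**Finitely many outputs.** Suppose such a mechanism is optimal. Its quantile warp is a step function. Then $R_t(x)$ is piecewise linear in $t$, with breakpoints independent of $x$. So $\underline R$ is the minimum of finitely many strictly convex parabolas. Since $\underline R\le V$, the prior is supported on the finite set $\{\underline R=V\}$.

Suppose $\Pi$ has an atom $z\in(-1,1)$. It is a local maximum of $\underline R$, so two windows with different output laws $Q,Q'$ attain the minimum there. Using either law at $z$, and fixed minimizing windows elsewhere, gives average error $V$. Subtracting the two instances of (12) yields

$$\Pi(\{z\})\,(z-y)\big(Q(\{y\})-Q'(\{y\})\big)=0\quad\text{for every output }y.$$

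Thus $Q$ and $Q'$ agree away from $z$. Both have mass one, so $Q=Q'$, a contradiction.

The prior is therefore supported on $\pm1$. Randomized response on $\pm\tau$ then shows $V\le1-\tau^2=\Lambda(0)$. If $\varepsilon>\varepsilon_1$, then $\Lambda'(0)=2\tau-1/\tau>0$, which contradicts Lemma 3.3. If $\varepsilon\le\varepsilon_1$, Theorem 3.4 gives an optimal mechanism with two outputs. ∎

### A.5 Proof of Theorem 3.8

**The minimizer.** Let $g=3\theta-\sin\theta\cos\theta$. On $(0,\pi/2]$,

$$\tfrac32g-\theta g'\ge\theta\big(2\cos^2\theta-\tfrac32\cos\theta+\tfrac12\big)>0,\qquad g'>0,\qquad g''\ge0 .$$

Hence $(\ln\Psi)''\ge(-\frac94+\frac13+2)/\theta^2>0$. The derivative $(\ln\Psi)'$ changes sign between $1.146$ and $1.147$, which locates the unique minimizer $\theta_*$.

**Upper bound.** Take $\theta=\theta_*$ and let $\lambda\to\infty$. The equation for $h$ gives

$$h=(3\Theta/\lambda)^{1/3}(1+O(h^2)),\qquad \frac1{\lambda\tan h}=\frac{h^2}{3\Theta}+O(h^4).$$

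Substituting in (2) and using $\Psi'(\theta_*)=0$, the variance is

$$\lambda^{-2/3}\,\Psi(\Theta)\frac{\sin^2\Theta}{\sin^2\theta_*}\,(1+O(h^2))=K\lambda^{-2/3}+\frac{2K(3\theta_*)^{1/3}\cot\theta_*}{\lambda}+O(\lambda^{-4/3}).$$

The coefficient of $1/\lambda$ is approximately $1.668$. Also $\lambda^{-2/3}=e^{-2\varepsilon/3}+O(e^{-5\varepsilon/3})$, so the upper bound follows.

The lower bound uses the following inequality.

**Lemma A.1.** Let $\xi$ be a Lipschitz function that goes from $-1$ to $1$ on an interval of length $\ell$. Suppose that, almost everywhere,

$$\frac{\xi'^2}{12}+\frac\ell\lambda\xi^2+\frac1\lambda\int\xi^2\le L .$$

Then $L\ge K\lambda^{-2/3}$.

*Proof.* Put $n=\ell/\lambda$ and define $A>0$ by $nA^2=L-\lambda^{-1}\int\xi^2$. Then $A\ge1$, so $A=1/\sin\theta$ for some $\theta\in(0,\pi/2]$. Since $|\xi'|\le\sqrt{12n(A^2-\xi^2)}$, every continuous $f\ge0$ satisfies

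$$\int f(\xi)\,dt\ge\int_{-1}^1\frac{f(x)\,dx}{\sqrt{12n(A^2-x^2)}} .$$

Taking $f=1$ and $f=x^2$ gives

$$n\ge n_0:=\Big(\frac\theta{\sqrt3\,\lambda}\Big)^{2/3},\qquad L\ge A^2\Big(n+\frac{\theta-\sin\theta\cos\theta}{2\lambda\sqrt{3n}}\Big).$$

For $n\ge n_0$, the last bracket has derivative at least $3/4$ in $n$. Evaluating it at $n_0$ gives $L\ge\Psi(\theta)\lambda^{-2/3}$. ∎

**Lower bound.** Take an odd $\mathcal D$-valued minimizer from Theorem 3.2. Put

$$n=\frac N\lambda,\qquad b=\frac n{1+n},\qquad J=\frac1\lambda\int_Iq^2,\qquad W=(1+n)V .$$

Let $\bar q(t)$ and $S(t)$ be the mean and variance of $q$ under the uniform distribution on window $t$. Since $\int_Iq=0$, the constraints $v(t)\le V$ and $R_T(1)\le V$ become

$$J+S(t)+b\,\bar q(t)^2\le W,\qquad J+n+\int_{T-1/2}^{T+1/2}(1-q)^2\le W. \tag{13}$$

In particular, $b\le V$. By the upper bound, $n$ and $W$ are $O(\lambda^{-2/3})$.

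Let $\chi(z)=\frac32-6z^2$ on $[-\frac12,\frac12]$, and let $\chi=0$ elsewhere. This is a continuous probability density. For $|t|\le T$, define

$$\xi(t)=\int q(t+z)\chi(z)\,dz .$$

Then $|\xi|\le1$ and $\xi'(t)=\int_{-1/2}^{1/2}12z\,q(t+z)\,dz$.

The functions $1$, $12z$ and $\chi-1$ are orthogonal on $[-\frac12,\frac12]$, with squared norms $1$, $12$ and $1/5$. Bessel's inequality gives $S\ge\xi'^2/12+5(\xi-\bar q)^2$. Moreover,

$$5(\xi-\bar q)^2+b\bar q^2\ge\frac{5b}{5+b}\,\xi^2\ge n\xi^2-\tfrac65n^2 .$$

The first inequality in (13) now yields

$$\frac{\xi'^2}{12}+n\xi^2+J\le W+\tfrac65n^2. \tag{14}$$

The second inequality in (13) and Cauchy–Schwarz give

$$(1-\xi(T))^2\le\tfrac65(W-J-n).$$

Extend $\xi$ linearly at each end, over length $\eta=1/\sqrt{10}$, so that it reaches $\pm1$. On these extensions, $\xi'^2/12\le W-J-n$, so (14) still holds. The total length is $\ell=N-1+2\eta\le N$.

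It remains to compare $\int\xi^2$ with $\int q^2$. Put $\psi(u)=\int_{-T}^T\chi(u-t)\,dt\in[0,1]$. On $I$, the function $1-\psi$ has integral $1$ and vanishes outside the two end windows. On each end window, (13) gives $\int(1-q^2)\le2\sqrt W$. By Jensen's inequality,

$$\int\xi^2\le2\eta+\int_I\psi q^2\le\lambda J-\big(1-2\eta-4\sqrt W\big).$$

Lemma A.1 therefore applies with

$$L=W+\tfrac65n^2-\frac{1-2\eta-4\sqrt W}\lambda=V-\frac{1-2\eta}\lambda+O(\lambda^{-4/3}).$$

Since $1-2\eta>0.367$, the lower bound follows. ∎

### A.6 Proof of Theorem 6.1

Put $r=\lambda^{-1/(p+d)}$, so that $\lambda r^p=r^{-d}$.

**Lower bound.** Suppose mechanisms have worst-case error at most $Lr^p$ along a sequence $r\to0$. Project their outputs onto $\mathcal D$, and write their base measures as $r^p\nu_r$.

We have $P_{\nu_r}\le L$ on $\mathcal D$. Applying this at two distinct points bounds the masses of $\nu_r$. Pass to a subsequence with weak limit $\nu$.

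The measure $Q_x-r^p\nu_r$ is nonnegative, has mass $1-o(1)$, and is at most $r^{-d}\nu_r$. Fix $t>0$ and integrate the inequality

$$|y-x|^p\ge(tr)^p-\big((tr)^p-|y-x|^p\big)_+$$

against it. This gives

$$L\ge P_{\nu_r}(x)+t^p(1-o(1))-r^{-d-p}\int\big((tr)^p-|y-x|^p\big)_+\,\nu_r(dy).$$

Average over $x$ in a closed ball $B\subset\mathcal D$. By Fubini's theorem, the subtracted term is at most

$$\frac p{d+p}\,\omega_d\,t^{d+p}\,\frac{\nu_r(B_r)}{|B|},$$

where $B_r$ is the $tr$-neighborhood of $B$. Weak convergence gives $\limsup\nu_r(B_r)\le\nu(B)$ and $P_{\nu_r}\to P_\nu$.

Let $\rho$ be the density of the absolutely continuous part of $\nu$, so that $P_\nu\ge P_\rho$. Let $r\to0$, and then shrink $B$ to its center. By differentiation of measures, for almost every $x$ and all $t>0$,

$$L\ge P_\rho(x)+t^p-\frac p{d+p}\,\omega_d\,t^{d+p}\rho(x).$$

This forces $\rho(x)>0$. Choosing $t=(\omega_d\rho(x))^{-1/d}$ shows $L\ge K_p(\mathcal D)$.

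**Upper bound.** Let $L>K_p(\mathcal D)$, and choose $\rho$ whose objective in (4) is below $L$. Set

$$\tilde\rho=\Big(\frac c{L-P_\rho}\Big)^{d/p}. \tag{15}$$

This function is positive and continuous near $\mathcal D$, and $\tilde\rho\le\rho$ almost everywhere on $\mathcal D$. Given $\eta\in(0,1)$, restrict it to a compact neighborhood of $\mathcal D$ so small that $P_{\tilde\rho}\le P_\rho+\eta$ on $\mathcal D$.

For small $r$ and $z$ within distance $r$ of $\mathcal D$, let $Q^z$ have density

$$r^p\tilde\rho(y)\big(1+\lambda\mathbf 1\{|y-z|\le r_z\}\big),$$

where $r_z$ makes the total mass one. Uniformly in $z$, we have $r_z=(1+o(1))\,r\,(\omega_d\tilde\rho(z))^{-1/d}$. These laws share a base measure, so $x\mapsto Q^x$ is ε-LDP. Its error is

$$r^p\big(P_{\tilde\rho}(x)+c\,\tilde\rho(x)^{-p/d}+o(1)\big)\le r^p(L+\eta+o(1)).$$

Letting $\eta\to0$ and $L\to K_p(\mathcal D)$ proves the limit.

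**Unbiasedness.** If $p>1$, the mean of $Q^z$ is $z+o(r)$ uniformly. Let $e_0,\dots,e_d$ be the vertices of a regular simplex inscribed in the unit sphere. For small $r$, the point $x$ is a convex combination of the means of the laws $Q^{x+\eta re_j}$, with weights continuous in $x$. The corresponding mixture is unbiased and has the same base measure. Its error is at most $r^p(L+O(\eta)+o(1))$, which gives the same limit.

**Symmetric bodies.** Let $p=2$ and $\mathcal D=-\mathcal D$. The objective in (4) is convex, so for $L>K_2(\mathcal D)$ we can start from an even $\rho$ with objective below $L$.

The map (15) is order preserving. Its iterates on $\mathcal D$ therefore decrease to a bounded, positive, even fixed point, which we again call $\rho$. If $M$ is its mass, then $P_\rho(x)=M|x|^2+P_\rho(0)$. Consequently,

$$\rho(x)=\Big(\frac c{M(A^2-|x|^2)}\Big)^{d/2},\qquad MA^2=L-P_\rho(0),$$

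and boundedness forces $A>\max_{\mathcal D}|x|$. Integration gives $M^{1+d/2}=c^{d/2}I_0$ and $L=M(A^2+I_2/I_0)$. Conversely, these formulas turn any such $A$ into a density whose objective is exactly $L$. ∎
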